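# Slow Mixing of Glauber Dynamics Via Loops of Gibbs States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proofs that Glauber dynamics is slow usually rest on the cost of an interface between two phases. When a continuous symmetry is broken, the phases are joined by a continuum of Gibbs states and the surface tension vanishes. We show that the dynamics can still be exponentially slow, because the set of phases contains a loop.

We consider nearest-neighbor ferromagnets with bounded vector spins and a circle symmetry, on the torus of even side $n$ in dimension $d\ge3$. If the orbits of the symmetry are homologically nontrivial in a neighborhood of the set of magnetizations of pure phases, then the mixing time is at least $\exp(cn^{d-2}\log n)$. No low-temperature assumption is needed.

For the XY model the result applies at every $\beta>\beta_c$ at which the spontaneous magnetization does not jump by a factor of $\sqrt2$ or more. For each $\varepsilon>0$ this omits at most finitely many $\beta>\beta_c+\varepsilon$. At the same temperatures we show that the chain, started from equilibrium conditioned on a fixed winding number, keeps that winding number for $\exp(\Theta(n^{d-2}\log n))$ steps.

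## 1 Introduction

Glauber dynamics samples from a Gibbs distribution by updating one spin at a time. We study it on the torus $\Lambda=(\mathbb Z/n\mathbb Z)^d$, with $d\ge3$ and $n$ even. Our main example is the XY model. Each vertex carries a unit vector $\sigma_x\in\mathbb R^2$, and a configuration has density

$$\frac1Z\exp\Big(\beta\sum_{xy}\sigma_x\cdot\sigma_y\Big),$$

where the sum is over edges and $\beta>0$ is the inverse temperature. Above a critical value $\beta_c$, the model on $\mathbb Z^d$ has a spontaneous magnetization [9].

For discrete spins, multiple Gibbs states are expected to force slow mixing, since the chain must create an interface to pass from one phase to another. Randall [18] made this precise for independent sets in two dimensions by a topological partition of the state space. A configuration has an even cross, an odd cross, or a *fault line*, and fault lines are rare at large activity. Blanca, Galvin, Randall and Tetali [5] brought this argument down to activity $5.3646$ on the torus, against a conjectured threshold near $3.79$. Contour methods also give tight bounds for Potts models with many colors [6]. In all of these cases the topology is a tool of the proof, since the two sides of the bottleneck are already distinguished by an order parameter.

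A continuous symmetry changes the picture. The magnetization of the XY model can turn freely, and the surface tension is zero at every temperature [8]. For quantum Gibbs samplers, Artymowicz, Ragone and Scalet [2] recently derived polynomial lower bounds from continuous symmetry breaking. They note that bottleneck methods had not reached that setting, where physical arguments suggest polynomial mixing times.

On a torus, however, there is another obstruction: the local magnetization can wind around the origin as we travel around the torus. This is the accepted explanation of persistent currents in superfluids, which decay by nucleating vortex rings [15]. Caputo, Ott and Shapira [7] proved that winding is a bottleneck for the one-dimensional periodic XY chain at very low temperature. Winding sectors are also well understood for the deterministic Ginzburg–Landau energy [1, 19]. We claim no novelty for this mechanism. The difficulty is to establish it at a fixed temperature, possibly close to $\beta_c$, where microscopic vortices have positive density and no contour expansion is available.

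In this paper we show that it follows from the topology of the set of Gibbs states. Consider a nearest-neighbor ferromagnet with bounded vector spins and a circle of symmetries, and let $M$ be the closure of the set of magnetizations of its pure phases. Suppose that $M$ has an invariant neighborhood in which no orbit of the circle is null-homologous. Then the mixing time is at least

$$\exp\big(c\,n^{d-2}\log n\big),$$

even for chains that update a whole cube of side $n/2$ in each step (Theorem 2.3). For this obstruction the order of the exponent is exact (Theorem 2.4).

For the XY model we verify the hypothesis at every $\beta>\beta_c$ at which the spontaneous magnetization does not jump by a factor of at least $\sqrt2$. We also verify it at every $\beta$ above an explicit constant, which is less than $0.506$ when $d=3$ (Lemma 3.1). At these temperatures, a winding number that is fixed initially and otherwise in equilibrium survives for $\exp(\Theta(n^{d-2}\log n))$ steps (Theorem 3.2). At low temperature the hypothesis also holds for spins in $SO(q)$, in $U(q)$ and in odd-dimensional real projective spaces. Our upper bound concerns the lifetime of the winding number. We do not prove a matching upper bound on the worst-case mixing time.

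As in [18], we partition the state space into topological classes and a faulty set that separates them. The new step is the bound on the faulty set, which replaces the Peierls argument. We average the spins over large blocks and combine two facts that hold at all temperatures. The variational principle says that averages over boxes of bounded size are mostly close to $M$. Gaussian domination [9] says that variation across a block of side $L$ costs order $L^{d-2}$. Together they show that the block averages have exponential tails in a Ginzburg–Landau energy. Changing the winding requires a vortex, which costs order $n^{d-2}$ on each of order $\log n$ scales. The winding itself costs only $O(n^{d-2})$, and the logarithm between these two costs produces the bottleneck.

## 2 Glauber dynamics on the d-dimensional torus

Fix $d\ge3$, $\beta>0$ and a probability measure $\kappa$ whose support $S$ lies in the unit ball of $\mathbb R^N$. Let $n$ be even, $\Lambda=(\mathbb Z/n\mathbb Z)^d$ and $\Omega=S^\Lambda$. The Gibbs distribution is

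$$\mu(d\sigma)=\frac1Z\,e^{H(\sigma)}\prod_{x}\kappa(d\sigma_x),\qquad H(\sigma)=\beta\sum_{xy}\sigma_x\cdot\sigma_y .$$

We write $\mu(f)$ for the expectation of $f$. Glauber dynamics picks a uniform vertex and resamples its spin from $\mu$ conditioned on the other spins. The *mixing time* of a chain is the first time at which it is within total variation distance $1/4$ of $\mu$ from every initial state. We call a chain *local* if $\mu$ is stationary for it and each step changes spins only inside some cube of side at most $n/2$.

A *pure phase* is a translation-invariant ergodic Gibbs state $\nu$ of the same model on $\mathbb Z^d$. Its magnetization is $\nu(\sigma_0)$. Let $M\subset\mathbb R^N$ be the closure of the set of these magnetizations.

A *circle symmetry* is a continuous homomorphism $t\mapsto R_t$ from $\mathbb R/\mathbb Z$ to the orthogonal group of $\mathbb R^N$ that preserves $\kappa$. It is automatically smooth, and it preserves $M$. The *orbit* of $v\in\mathbb R^N$ is the loop $t\mapsto R_tv$.

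**Definition 2.1.** *The system is* obstructed *if it has a circle symmetry $R$ and there is an $R$-invariant open set $U\supset M$ such that the orbit of every point of $U$ is nonzero in $H_1(U;\mathbb Z)$.*

For an obstructed system we fix $R$ and $U$. We also fix $\delta\in(0,1)$ such that every point at distance at most $3\delta$ from $M$ lies in $U$. Positive constants $c,C$ may depend on all of these data but not on $n$, and $n$ is always taken large.

We use two classical results. For $f:\Lambda\to\mathbb R^N$ let $D(f)=\sum_{xy}|f_x-f_y|^2$. Let $\varphi$ be the Gaussian field with density proportional to $e^{-\beta D(\varphi)/2}$ on the fields with $\sum_x\varphi_x=0$. The first result is the Gaussian domination bound of Fröhlich, Simon and Spencer [9]; see also [3, Theorem 5.6].

**Theorem 2.1.** *For every $h:\Lambda\to\mathbb R^N$ with $\sum_xh_x=0$,*

$$\mu\big(e^{\langle h,\sigma\rangle}\big)\le \mathbb E\,e^{\langle h,\varphi\rangle}.$$

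The second collects standard consequences of the variational principle and the large deviation principle; see [10, Chapters 14–16] and [11].

**Theorem 2.2.** *Every translation-invariant Gibbs state is a mixture of pure phases. Let $\psi$ be a continuous function of finitely many spins, with translates $\psi_x$. Let $\psi^+$ and $\psi^-$ be the maximum and minimum of $\nu(\psi)$ over translation-invariant Gibbs states $\nu$.*

1. *The pressure of the model with $H$ replaced by $H+t\sum_x\psi_x$ has right derivative $\psi^+$ and left derivative $\psi^-$ at $t=0$.*
2. *For every $\eta>\psi^+$ there is $c>0$ such that, in every large cube $B$ with any boundary condition, the event $\sum_{x\in B}\psi_x\ge\eta|B|$ has probability at most $e^{-c|B|}$.*

Section 2.1 constructs the partition of $\Omega$. Section 2.2 shows that it is a bottleneck, and Section 2.3 determines how long the chain takes to cross it.

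### 2.1 Topological obstructions

Throughout this subsection the system is obstructed. Let $k=\lfloor n^{1/d}\rfloor$ and $L=n/k$. Cutting each coordinate at the points $\lfloor jL\rfloor$ divides $\Lambda$ into blocks $B_b$, indexed by $b\in\Gamma=(\mathbb Z/k\mathbb Z)^d$, whose sides are within $1$ of $L$. Note that

$$k^d\le n\le n^{d-2}\qquad\text{and}\qquad L^d\ge n^{d-1}.$$

Let $u_b$ be the average of the spins in $B_b$. Define the *energy*

$$E(\sigma)=\sum_{b\in\Gamma}e_b,\qquad e_b=\mathbf 1\{\operatorname{dist}(u_b,M)>\delta\}+\sum_{b'\sim b}|u_b-u_{b'}|^2 .$$

**Definition 2.2.** *A vertex $b\in\Gamma$ is a* fault *if $e_b>\delta^2$. A* line *is one of the $k^{d-1}$ cycles of $\Gamma$ parallel to the first axis. It is* clean *if it contains no fault.*

If $b$ is not a fault, then $u_b$ is within $\delta$ of $M$ and within $\delta$ of each neighboring value. Interpolating $u$ linearly along a clean line therefore gives a loop that stays within $2\delta$ of $M$. The *class* of the line is the class of this loop in $H_1(U;\mathbb Z)$. Similarly, on a unit square of $\Gamma$ with no fault at a corner, the bilinear interpolation of $u$ stays within $3\delta$ of $M$, and so takes values in $U$.

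A *slice* is a two-dimensional subtorus of $\Gamma$ parallel to the first axis and one other axis. The energy of a slice $\Pi$ is $E_\Pi=\sum_{b\in\Pi}e_b$. Our first lemma is a crude discrete form of the logarithmic lower bound on vortex energy due to Jerrard [13] and Sandier [20]. Put

$$J=\Big\lfloor\frac{\log k}{2\log 400}\Big\rfloor .$$

**Lemma 2.1.** *If $E_\Pi<\delta^2J/17$, then all but at most $9J\sqrt k$ of the $k$ lines in $\Pi$ are clean and have one common class.*

*Proof.* Use the $\ell^\infty$ distance on $\Pi$. Let $F$ be the set of faults in $\Pi$, so that $|F|\le E_\Pi/\delta^2$. If $F$ is empty, then $u$ extends to a continuous map from the whole slice to $U$, and all lines have the same class. Assume that $F$ is not empty.

Consider the scales $r=400^j$ for $1\le j\le J$, all of which are at most $\sqrt k$. Call $r$ *crowded* if two points of $F$ have distance in $[r,100r)$. Call $r$ *expensive* if the sum of $e_b$ over the shell $\{b\in\Pi: r\le\operatorname{dist}(b,F)\le4r\}$ exceeds $\delta^2/16$. The shells are disjoint, so at most $16E_\Pi/\delta^2$ scales are expensive.

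We claim that at most $|F|$ scales are crowded. Let $p(r)$ be the largest size of a subset of $F$ whose pairwise distances are at least $r$. Suppose that $b,b'\in F$ have distance in $[r,100r)$, and let $X$ be a subset attaining $p(200r)$. If both $b$ and $b'$ were at distance less than $r/2$ from $X$, their nearest points in $X$ would be less than $101r$ apart, and hence equal. This would give $\operatorname{dist}(b,b')<r$, which is false. So one of them can be added to $X$, and $p(r/2)>p(200r)$. Since $200r$ is half of the next scale and $p$ is nonincreasing, the claim follows.

As $17E_\Pi/\delta^2<J$, some scale $r$ is neither crowded nor expensive. At this scale $F$ splits into clusters of diameter less than $r$, at mutual distance at least $100r$. Choose one point in each cluster, and consider the square rings of radii $2r,\dots,4r$ around it. These rings lie in the shell, contain no fault, and have at most $32r$ edges each.

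If the image of a ring under $u$ has length greater than $\delta$, then by Cauchy–Schwarz the ring carries energy greater than $\delta^2/(32r)$. This cannot hold for all $2r+1$ rings, since $r$ is not expensive. So each cluster is surrounded by a ring whose image has length at most $\delta$. That image lies in a ball of radius $2\delta$ around a point of $M$, and is therefore null-homologous in $U$.

The chosen rings bound disjoint squares, and $u$ extends to a continuous map into $U$ on the complement of their interiors. Two lines at distance more than $4\sqrt k$ from $F$ avoid the squares. In this complement their difference is homologous to a signed sum of the rings lying between them, so they have the same class. The number of remaining lines is at most $|F|(8\sqrt k+1)\le9J\sqrt k$. ∎

**Lemma 2.2.** *There is a constant $a\in(0,1)$ such that if $E(\sigma)\le ak^{d-2}\log k$, then at least $9/10$ of all lines are clean and have one common class.*

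*Proof.* Index the lines by their last $d-1$ coordinates. Choose two lines independently and uniformly, and pass from the first to the second by replacing one coordinate at a time.

In each of these $d-1$ steps the two lines lie in a common slice. This slice is uniform among $k^{d-2}$ parallel slices that partition $\Gamma$, and given the slice each of the two lines is uniform in it. By Markov's inequality and Lemma 2.1, the two lines are clean and have the same class except with probability at most

$$\frac{17a\log k}{\delta^2J}+\frac{18J}{\sqrt k}.$$

For small $a$ and large $n$, this is at most $1/(10d)$.

Let $p_w$ be the fraction of lines that are clean with class $w$. We have shown that $\sum_wp_w^2\ge9/10$. Since $\sum_wp_w\le1$, some $p_w$ is at least $9/10$. ∎

We can now define the partition. Let

$$\Omega_{\mathcal F}=\{\sigma:E(\sigma)>ak^{d-2}\log k\}.$$

For $w$ in the countable group $H_1(U;\mathbb Z)$, let $\Omega_w$ be the set of configurations outside $\Omega_{\mathcal F}$ whose common class is $w$.

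The role of the shift in [18] is played here by a gradual rotation. For $j\in\mathbb Z$, define the *twist* $\Phi_j$ by $(\Phi_j\sigma)_x=R_{jx_1/n}\,\sigma_x$.

**Lemma 2.3.** *Let $\sigma\in\Omega_w$ and $\sigma'\in\Omega_{w'}$.*

1. *If $\sigma$ and $\sigma'$ agree outside a cube of side $n/2$, then $w'=w$.*
2. *If $\sigma'=\Phi_j\sigma$ with $|j|\le\log n$, then $w'=w+jz$, where $z$ is the class of an orbit in $U$. In particular, $w'\ne w$ when $j=1$.*

*Proof.* At least $8/10$ of the lines are clean in both configurations, with class $w$ in $\sigma$ and class $w'$ in $\sigma'$.

1. The cube meets a fraction at most $2^{1-d}+o(1)$ of the lines. So one of the lines above carries the same block averages in both configurations.

2. Take one of the lines above, and let $\gamma,\gamma':\mathbb R/\mathbb Z\to U$ be its two loops, with block $b$ visited at time $b_1/k$. On $B_b$ we have $x_1/n=b_1/k+O(1/k)$. Hence $|\gamma'(t)-R_{jt}\gamma(t)|\le C|j|/k<\delta$ for all $t$, and the straight-line homotopy between these two loops stays in $U$. The map $(s,t)\mapsto R_{js}\gamma(t)$ sends the unit square into $U$. It shows that $t\mapsto R_{jt}\gamma(t)$ is homologous to $\gamma$ plus $j$ times the orbit of $\gamma(0)$. ∎

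### 2.2 Mixing times

We show next that $\Omega_{\mathcal F}$ is much less likely than the classes it separates. Lemmas 2.4 and 2.5 hold for every system, obstructed or not. The first extends Theorem 2.1 to quadratic forms.

**Lemma 2.4.** *Let $0<s<1$, and let $Q$ be a quadratic form on $(\mathbb R^N)^\Lambda$ with $0\le Q\le s\beta D/2$. Then*

$$\log\mu\big(e^{Q}\big)\le\frac{\mathbb E\,Q(\varphi)}{1-s}\le\frac{s\operatorname{rank}Q}{2(1-s)} .$$

*Proof.* Write $Q(f)=|Vf|^2/2$ with $V$ linear. Then $e^{Q(f)}=\mathbb E\,e^{\langle V^{T}\xi,f\rangle}$ for a standard Gaussian vector $\xi$. Since $Q$ vanishes on constant fields, $V^T\xi$ has sum zero. Theorem 2.1 therefore gives $\mu(e^Q)\le\mathbb E\,e^{Q(\varphi)}$.

Diagonalizing, $Q(\varphi)=\frac12\sum_i\lambda_iz_i^2$ with independent standard normals $z_i$ and $0\le\lambda_i\le s$. So

$$\log\mathbb E\,e^{Q(\varphi)}=-\frac12\sum_i\log(1-\lambda_i)\le\frac{\sum_i\lambda_i}{2(1-s)} .\qquad∎$$

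For an integer $\ell\ge1$, let $\bar\sigma_x^{\ell}$ be the average of $\sigma$ over $x+\{0,\dots,\ell-1\}^d$. Let $\chi_\ell(p)$ be the average of $e^{ip\cdot y}$ over $y\in\{0,\dots,\ell-1\}^d$. Put $\omega(p)=2\sum_i(1-\cos p_i)$ and

$$v(\ell)=\frac N\beta\int_{[-\pi,\pi]^d}\frac{|\chi_\ell(p)|^2}{\omega(p)}\,\frac{dp}{(2\pi)^d}.$$

Since $d\ge3$, the function $1/\omega$ is integrable. Thus $v(\ell)\to0$ as $\ell\to\infty$, by dominated convergence. For fixed $\ell$, the quantity $\mathbb E|\bar\varphi^\ell_0|^2$ is the Riemann sum for $v(\ell)$ with $p=0$ omitted, and it converges to $v(\ell)$ as $n\to\infty$.

The next lemma is an infrared bound for every pure phase. Such bounds are standard for states obtained as limits of torus measures [4, 9], but we need them without that restriction.

**Lemma 2.5.** *If $\nu$ is a pure phase with magnetization $m$, then $\nu(|\bar\sigma^\ell_0-m|^2)\le v(\ell)$.*

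*Proof.* Fix $\ell'>\ell$ and let $Q=t\sum_{x\in\Lambda}|\bar\sigma^\ell_x-\bar\sigma^{\ell'}_x|^2$, with $t>0$. The function $|\chi_\ell-\chi_{\ell'}|^2/\omega$ is bounded. So for small $t$, Lemma 2.4 applies with $s=O(t)$, uniformly in $n$.

Let $\nu_n$ be the marginal of $\nu$ on $\{0,\dots,n-1\}^d$, viewed as a measure on $\Omega$. Boundary terms change $H$ by $O(n^{d-1})$, so $\nu_n\le e^{Cn^{d-1}}\mu$. By Jensen's inequality,

$$\nu_n(Q)\le Cn^{d-1}+\frac{\mathbb E\,Q(\varphi)}{1-s}.$$

Divide by $tn^d$, let $n\to\infty$, and then let $t\to0$. This gives

$$\nu\big(|\bar\sigma^\ell_0-\bar\sigma^{\ell'}_0|^2\big)\le\frac N\beta\int\frac{|\chi_\ell-\chi_{\ell'}|^2}{\omega}\,\frac{dp}{(2\pi)^d}.$$

Finally let $\ell'\to\infty$, using the ergodic theorem on the left and dominated convergence on the right. ∎

For the rest of Section 2 the system is obstructed. The following lemma is the main estimate.

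**Lemma 2.6.** *There are constants $c_1,C_1>0$ such that, for $C_1\le t\le\log n$,*

$$\mu\big(E>tk^{d-2}\big)\le\exp\big(-c_1t\,n^{d-2}\big).$$

*Proof.* Write $E=E_1+E_2$, where $E_1=\sum_b\sum_{b'\sim b}|u_b-u_{b'}|^2$ and $E_2$ counts the blocks with $\operatorname{dist}(u_b,M)>\delta$. We use the Poincaré inequality: on a box with sides $O(L)$, the sum of the squared deviations of a field from its mean is at most $CL^2$ times the part of $D$ coming from edges in the box.

*The gradient term.* Applying this inequality to each union of two adjacent blocks gives $L^{d-2}E_1\le CD$ as quadratic forms. The rank of $E_1$ is at most $Nk^d\le Nn$. Lemma 2.4 with $s=1/2$ gives $\mu(e^{cL^{d-2}E_1})\le e^{Nn}$. Since $Lk=n$,

$$\mu\big(E_1>tk^{d-2}/2\big)\le\exp\big(Nn-ct\,n^{d-2}\big).\tag{2.1}$$

*Blocks far from $M$.* Put $\eta=\delta^2/8$. Fix $\ell$ with $v(\ell)<\eta/4$, and write $\bar\sigma=\bar\sigma^\ell$. Let $\bar u_b$ be the average of $\bar\sigma_x$ over $x\in B_b$, and define

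$$X_b=\frac1{|B_b|}\sum_{x\in B_b}\operatorname{dist}(\bar\sigma_x,M)^2,\qquad Y_b=\frac1{|B_b|}\sum_{x\in B_b}|\bar\sigma_x-\bar u_b|^2 .$$

We have $|\bar u_b-u_b|=O(\ell/L)$ and $\operatorname{dist}(\bar u_b,M)^2\le2X_b+2Y_b$. So for large $n$, every block counted by $E_2$ has $X_b\ge\eta$ or $Y_b\ge\eta$.

Let $\psi=\operatorname{dist}(\bar\sigma_0,M)^2$. Lemma 2.5 gives $\psi^+\le v(\ell)<\eta/4$. A block differs from a cube inside it by $O(L^{d-1})$ vertices. Conditioning on the spins outside that cube and applying Theorem 2.2(2) with $\eta/2$, we get

$$\mu(X_b\ge\eta\text{ for some }b)\le k^de^{-cL^d}\le n\,e^{-cn^{d-1}}.\tag{2.2}$$

Now fix a set $\mathcal B\subset\Gamma$ and let $Q=\alpha L^{-2}\sum_{b\in\mathcal B}|B_b|Y_b$. Choose the constant $\alpha>0$ so small that the Poincaré inequality gives $Q\le\beta D(\bar\sigma)/4$. By convexity $D(\bar\sigma)\le D(\sigma)$, so Lemma 2.4 applies with $s=1/2$.

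For the field $\varphi$, each $Y_b$ has mean at most $\mathbb E|\bar\varphi_0|^2\le\eta/4$. Markov's inequality gives

$$\mu(Y_b\ge\eta\text{ for all }b\in\mathcal B)\le\exp\Big(-\frac{\alpha\eta}{2L^2}\sum_{b\in\mathcal B}|B_b|\Big)\le e^{-cL^{d-2}|\mathcal B|}.$$

There are at most $2^n$ sets $\mathcal B$, so

$$\mu\big(\#\{b:Y_b\ge\eta\}>tk^{d-2}/2\big)\le2^n\exp\big(-ct\,n^{d-2}\big).\tag{2.3}$$

Adding (2.1), (2.2) and (2.3), and using $n\le n^{d-2}$, proves the lemma. ∎

Taking $t=a\log k$, we can fix a constant $c_2>0$ such that

$$\mu(\Omega_{\mathcal F})\le e^{-4K},\qquad\text{where } K=c_2\,n^{d-2}\log n.\tag{2.4}$$

It remains to show that twisting is much cheaper than this. For $g:\Lambda\to\mathbb R/\mathbb Z$, let $(g\sigma)_x=R_{g(x)}\sigma_x$ and $\Delta_g(\sigma)=H(g\sigma)-H(\sigma)$. Let $D(g)$ be the sum over edges $xy$ of the squared circle distance between $g(x)$ and $g(y)$. We use Pfister's device of comparing $g$ with $-g$ [17].

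**Lemma 2.7.** *There is a constant $C_2$ such that for all $g$, all real $s$ and all functions $f\ge0$,*

$$\mu(\Delta_g<-s)\le e^{C_2D(g)-s}\qquad\text{and}\qquad\mu\big(\mathbf 1\{\Delta_g\ge-s\}\,f(g\sigma)\big)\le e^s\mu(f).$$

*In particular, for every event $A$,*

$$\mu(\Phi_j\sigma\in A)\le2\,e^{C_2j^2n^{d-2}/2}\,\mu(A)^{1/2}.\tag{2.5}$$

*Proof.* The map $\sigma\mapsto g\sigma$ preserves $\prod_x\kappa$, so $\mu(e^{\Delta_g}f(g\sigma))=\mu(f)$. This gives the second inequality. It also gives $\mu(e^{\Delta_{-g}})=1$.

Since $\|R_t+R_{-t}-2I\|\le Ct^2$, we have $|\Delta_g+\Delta_{-g}|\le C_2D(g)$. Hence $\mu(e^{-\Delta_g})\le e^{C_2D(g)}$, and the first inequality follows.

Together they give $\mu(g\sigma\in A)\le e^{C_2D(g)-s}+e^s\mu(A)$. The twist $\Phi_j$ has $D(g)\le j^2n^{d-2}$, and optimizing over $s$ yields (2.5). ∎

**Theorem 2.3.** *Let $d\ge3$ and suppose the system is obstructed. There is $c>0$ such that, for all large even $n$, every local chain has mixing time at least $\exp(cn^{d-2}\log n)$. If the chain is reversible, its spectral gap is at most $\exp(-cn^{d-2}\log n)$. In particular, both bounds hold for Glauber dynamics.*

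*Proof.* We first find a union $A$ of classes $\Omega_w$ with $e^{-K}\le\mu(A)\le1/2$.

If every class has probability at most $1/2$, then some union of classes has probability in $[1/4,1/2]$. Otherwise let $\mu(\Omega_w)>1/2$, and take $A=\bigcup_{w'\neq w}\Omega_{w'}$. By Lemma 2.3(2), $\Phi_1$ maps $\Omega_w$ into $A\cup\Omega_{\mathcal F}$. By (2.4) and (2.5),

$$\mu(\Phi_1\sigma\in\Omega_{\mathcal F})\le2e^{C_2n^{d-2}/2-2K}=o(e^{-K}).\tag{2.6}$$

So $\mu(\Phi_1\sigma\in A)\ge1/4$. A second use of (2.5) gives $\mu(A)\ge e^{-C_2n^{d-2}}/64\ge e^{-K}$.

Start the chain from $\mu(\cdot\mid A)$. By stationarity, its law at every time is at most $e^K\mu$. The probability that it visits $\Omega_{\mathcal F}$ within $e^K$ steps is therefore at most $e^{K}\cdot e^{K}\cdot e^{-4K}=e^{-2K}$. By Lemma 2.3(1), it stays in $A$ until such a visit. Since $\mu(A)\le1/2$, the mixing time exceeds $e^K$.

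For the gap, the indicator of $A$ has variance at least $\mu(A)/2$ and Dirichlet form at most $\mu(\Omega_{\mathcal F})$. So the gap is at most $2e^{-3K}$. ∎

At low temperature the hypothesis can be read off from the spin space.

**Corollary 2.1.** *Let $d\ge3$. Suppose that $S$ is a compact smooth submanifold of $\mathbb R^N$ without boundary, and that there is a circle symmetry all of whose orbits in $S$ are nonzero in $H_1(S;\mathbb Z)$. Then the conclusions of Theorem 2.3 hold for every sufficiently large $\beta$.*

*Proof.* For small $r$, the nearest-point map retracts $U=\{v:\operatorname{dist}(v,S)<r\}$ onto $S$ and commutes with $R$. So no orbit is null-homologous in $U$. By Lemma 2.5 with $\ell=1$, every $m\in M$ has $\operatorname{dist}(m,S)^2\le v(1)=O(1/\beta)$. Hence $M\subset U$ for large $\beta$. ∎

Here are three examples, each with its invariant measure and scaled to lie in the unit ball.

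- The group $SO(q)$, $q\ge2$, with $R_t$ acting by left multiplication by a rotation through $2\pi t$ in one coordinate plane.
- The group $U(q)$, with $R_t$ acting by multiplication by $e^{2\pi it}$.
- The space $\mathbb{RP}^{2q-1}$ of matrices $vv^T$ for unit vectors $v\in\mathbb R^{2q}=\mathbb C^q$, with $R_t$ induced by $v\mapsto e^{\pi it}v$.

### 2.3 Escape times

We now show that the chain does cross the bottleneck in time $\exp(O(n^{d-2}\log n))$. The route is to create a pair of vortices and move them apart until they meet again on the far side of the torus.

**Lemma 2.8.** *There are maps $g_0,\dots,g_m:\Lambda\to\mathbb R/\mathbb Z$, with $m\le2n^{d+1}$, such that $g_0=0$, $g_m(x)=x_1/n$, consecutive maps differ in at most one vertex, and $D(g_i)\le C_3n^{d-2}\log n$ for all $i$.*

*Proof.* For $1\le\rho\le n$, define $f_\rho(x_1)=\min(x_1/\rho,1)$ on $\{0,\dots,n-1\}$. As a map from the $n$-cycle to $\mathbb R/\mathbb Z$, it has squared increments summing to at most $1/\rho$. The map $f_1$ is zero, and $f_n(x_1)=x_1/n$. For $\rho<n$, the difference $f_\rho-f_{\rho+1}$ is supported on $\rho$ points and bounded by $1/(\rho+1)$, so

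$$\sum_{x_1}|f_\rho(x_1)-f_{\rho+1}(x_1)|^2\le1/\rho.\tag{2.7}$$

Let $|x_2|$ be the distance from $x_2$ to $0$ in $\mathbb Z/n\mathbb Z$. For $\tau=1,\dots,3n/2$, set

$$G_\tau(x)=f_\rho(x_1),\qquad\rho=\min\big(n,\max(1,\tau-|x_2|)\big).$$

Then $G_1=0$ and $G_{3n/2}(x)=x_1/n$.

Each value of $\tau-|x_2|$ occurs for at most two values of $x_2$. In a plane with $x_3,\dots,x_d$ fixed, the edges along rows with $\rho=1$ contribute nothing to $D(G_\tau)$. Those along rows with $\rho=n$ contribute at most $1$ in total. The edges along the other rows and the edges between rows contribute at most $4\sum_{\rho<n}1/\rho$, by (2.7). Thus $D(G_\tau)\le Cn^{d-2}\log n$. In the same way, $\sum_x|G_{\tau+1}(x)-G_\tau(x)|^2\le Cn^{d-2}\log n$.

Pass from $G_\tau$ to $G_{\tau+1}$ one vertex at a time. Every intermediate map $g$ satisfies

$$D(g)\le2D(G_\tau)+8d\sum_x|G_{\tau+1}(x)-G_\tau(x)|^2,$$

which proves the lemma. ∎

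The upper bound below is a canonical paths argument in the style of [14], applied to most configurations of a class.

**Theorem 2.4.** *Let $d\ge3$ and suppose the system is obstructed. There is a constant $C$ with the following property. Let $w$ be a class with $\mu(\Omega_w)\ge e^{-K}$, and start Glauber dynamics from $\mu(\cdot\mid\Omega_w)$. With probability $1-o(1)$, uniformly in $w$, the chain stays in $\Omega_w$ for $\exp(c_2n^{d-2}\log n)$ steps and enters another class $\Omega_{w'}$ within $\exp(Cn^{d-2}\log n)$ steps.*

*Proof.* The first claim follows from the union bound in the proof of Theorem 2.3.

For the second, let $A=\bigcup_{w'\ne w}\Omega_{w'}$, let $T$ be the hitting time of $A$, and let $P$ be the transition kernel. Put

$$s=C_2C_3n^{d-2}\log n+2K,\qquad\varepsilon=e^{-s-2K},\qquad f(\sigma)=\mathbb E_\sigma(1-\varepsilon)^T,\qquad h=1-f .$$

On $A$ we have $h=0$. Off $A$ we have $f=(1-\varepsilon)Pf$, and so $(I-P)h=\varepsilon Pf$. Writing $\operatorname{Var}_x$ for the variance given all spins other than $\sigma_x$, we obtain

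$$n^{-d}\sum_x\mu(\operatorname{Var}_xh)=\mu\big(h\,(I-P)h\big)\le\varepsilon.\tag{2.8}$$

Suppose that $g$ vanishes except at one vertex $x$. The conditional law of $\sigma_x$ has density between $e^{-4d\beta}$ and $e^{4d\beta}$ with respect to $\kappa$, and $\kappa$ is $R$-invariant. Comparing both $h(g\sigma)$ and $h(\sigma)$ with the conditional mean of $h$, and using (2.8),

$$\mu\big((h(g\sigma)-h(\sigma))^2\big)\le2(1+e^{8d\beta})\,\mu(\operatorname{Var}_xh)\le Cn^d\varepsilon.\tag{2.9}$$

Take the maps $g_i$ from Lemma 2.8. Let $\mathcal G$ be the set of $\sigma\in\Omega_w$ such that $\Phi_1\sigma\notin\Omega_{\mathcal F}$ and $\Delta_{g_i}(\sigma)\ge-s$ for all $i$. By (2.6) and Lemma 2.7,

$$\mu(\Omega_w\setminus\mathcal G)\le o(e^{-K})+(m+1)e^{-2K}=o(e^{-K}).$$

For $\sigma\in\mathcal G$, Lemma 2.3(2) gives $g_m\sigma=\Phi_1\sigma\in A$, so $h(g_m\sigma)=0$. Apply Cauchy–Schwarz, then the second inequality of Lemma 2.7 with $g=g_{i-1}$, and then (2.9) with $g=g_i-g_{i-1}$. This gives

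$$\mu(\mathbf 1_{\mathcal G}h^2)\le m\sum_{i=1}^m\mu\Big(\mathbf 1_{\mathcal G}\big(h(g_i\sigma)-h(g_{i-1}\sigma)\big)^2\Big)\le Cm^2n^de^s\varepsilon=o(e^{-K}).$$

Since $0\le h\le1$, it follows that $\mu(h\mid\Omega_w)\to0$. Finally, $h(\sigma)\ge(1-e^{-1})\,\mathbb P_\sigma(T>1/\varepsilon)$. So $T\le1/\varepsilon$ with probability $1-o(1)$. ∎

## 3 Glauber dynamics for the XY model

Now let $\kappa$ be uniform on the unit circle in $\mathbb R^2$, and let $R_t$ be rotation through $2\pi t$. Let $m^+(\beta)$ and $m^-(\beta)$ be the largest and smallest values of $|m|$ over $m\in M$. If $m^-(\beta)>0$, the model is obstructed with $U=\mathbb R^2\setminus\{0\}$. The class of a clean line is then its winding number around the origin. We use three known facts.

**Theorem 3.1.**

1. *(Ginibre [12].) Consider two XY models on the same finite set, with pair couplings satisfying $|J'_{xy}|\le J_{xy}$. The mean of each $\sigma_x\cdot\sigma_y$ under $J'$ is at most its mean under $J$.*
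2. *([12] and Messager, Miracle-Solé and Pfister [16].) The quantity $m^+(\beta)$ is the spontaneous magnetization obtained from aligned boundary conditions, and it is nondecreasing in $\beta$.*
3. *(Fröhlich and Pfister [8].) For all but countably many $\beta$, the pure phases are rotations of a single one. In particular, $m^-(\beta)=m^+(\beta)$ for these $\beta$.*

Let $\beta_c=\inf\{\beta:m^+(\beta)>0\}$, and write $m^+(\beta-)$ for the left limit of $m^+$ at $\beta$. Put

$$\beta_0=2\int_{[-\pi,\pi]^d}\frac1{\omega(p)}\,\frac{dp}{(2\pi)^d}.$$

When $d=3$, this is $0.5054\ldots$, while numerical estimates place $\beta_c$ near $0.454$.

**Definition 3.1.** *We call $\beta$* admissible *if either $\beta>\beta_0$, or $\beta>\beta_c$ and $m^+(\beta)<\sqrt2\,m^+(\beta-)$.*

The nondecreasing function $(m^+)^2$ is at most $1$, and it at least doubles at each inadmissible $\beta>\beta_c$. So for every $\varepsilon>0$, all but finitely many $\beta>\beta_c+\varepsilon$ are admissible.

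**Lemma 3.1.** *If $\beta$ is admissible, then $m^-(\beta)>0$.*

*Proof.* By Lemma 2.5 with $\ell=1$, every pure phase has

$$1-|m|^2=\nu(|\sigma_0-m|^2)\le\beta_0/\beta .$$

This settles the case $\beta>\beta_0$.

For the other case, we claim that $m^+(\beta)^2+m^-(\beta)^2$ is nondecreasing in $\beta$. Let $\psi=|\bar\sigma^\ell_0|^2$, and let $p(\beta,t)$ be the pressure for $H+t\sum_x\psi_x$. This is an XY model with pair couplings. For $t>0$, the couplings at $(\beta,t)$ dominate the absolute values of those at $(\beta,-t)$. Differentiating in $\beta$ in finite volume and using Theorem 3.1(1), we see that $p(\beta,t)-p(\beta,-t)$ is nondecreasing in $\beta$.

Divide by $t$ and let $t\downarrow0$. By Theorem 2.2(1), $\psi^++\psi^-$ is nondecreasing in $\beta$. By Lemma 2.5, $\psi^\pm$ is within $v(\ell)$ of $m^\pm(\beta)^2$. Letting $\ell\to\infty$ proves the claim.

Now let $\beta'\uparrow\beta$ through values at which $m^-(\beta')=m^+(\beta')$, as Theorem 3.1(3) allows. The claim gives

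$$m^-(\beta)^2\ge2\,m^+(\beta-)^2-m^+(\beta)^2>0 .\qquad∎$$

**Definition 3.2.** *A configuration has* winding number $w$ *if, for more than half of the lines, the closed polygon through the block averages $u_b$ avoids the origin and winds $w$ times around it.*

**Theorem 3.2.** *Consider the XY model in dimension $d\ge3$ at an admissible $\beta$. There are constants $c,C>0$ such that the following hold as $n\to\infty$ through even values.*

1. *Glauber dynamics, and every other local chain, has mixing time at least $\exp(cn^{d-2}\log n)$.*
2. *Let $w$ be an integer with $|w|\le c\sqrt{\log n}$. Start Glauber dynamics from $\mu$ conditioned on winding number $w$. With probability $1-o(1)$, the winding number remains $w$ for $\exp(cn^{d-2}\log n)$ steps, and takes a different value within $\exp(Cn^{d-2}\log n)$ steps.*

*Proof.* Part 1 follows from Lemma 3.1 and Theorem 2.3.

For part 2, the event of having winding number $w$ contains $\Omega_w$ and is contained in $\Omega_w\cup\Omega_{\mathcal F}$. By (2.4) and Theorem 2.4, it is enough to show that $\mu(\Omega_w)\ge e^{-K}$.

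The loop of a clean line stays at distance more than $\delta$ from the origin. If it winds $w_0$ times, its length is at least $2\pi\delta|w_0|$, so the line carries energy at least $(2\pi\delta w_0)^2/k$. Hence $E\ge cw_0^2k^{d-2}$ on $\Omega_{w_0}$.

By Lemma 2.6, $E\le C_1k^{d-2}$ with probability $1-o(1)$. So there is an integer $w_0$, bounded uniformly in $n$, such that $\mu(\Omega_{w_0})\ge c_3$ for a constant $c_3>0$.

Let $j=w-w_0$. If the constant $c$ in the statement is small, then $C_2j^2n^{d-2}\le K/2$ for large $n$. By Lemma 2.3(2), $\Phi_j$ maps $\Omega_{w_0}$ into $\Omega_w\cup\Omega_{\mathcal F}$. Therefore (2.4) and (2.5) give

$$c_3\le2e^{K/4}\big(\mu(\Omega_w)+e^{-4K}\big)^{1/2}.$$

It follows that $\mu(\Omega_w)\ge e^{-K}$ for large $n$. ∎

**Remark.** The same partition bounds the spectral gap of Langevin dynamics for the XY model at admissible $\beta$. By a straight-line homotopy, configurations in different classes differ by more than $\delta$ in some spin. Take $A$ as in Theorem 2.3, and let $f=\min(1,\operatorname{dist}_\infty(\cdot,A)/\delta)$. This function has variance at least $e^{-K}/4$. Its gradient is at most $1/\delta$ and vanishes almost everywhere outside $\Omega_{\mathcal F}$. So the gap is at most $Ce^{-3K}$.
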